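\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ulR}{\underline{R}}
\newcommand{\uls}{\underline{\sigma}}
\newcommand{\Rs}{\mathcal{R}_{\uls}}
\newcommand{\Gam}{\overline{\Gamma}}
\newcommand{\bH}{\bar H}

\begin{document}

\title{The Time-Rate Region of a Six-Receiver\\ Degraded Broadcast Channel is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
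The capacity region of a degraded broadcast channel without receiver side information is known for every set of multicast messages. The \emph{time-rate} region of Langberg and Effros describes the rates achievable when each demand has its own decoding deadline. We study this region for one fixed noiseless degraded channel, in which the encoder sends six bits and receiver $j$ observes the first $j$. We show that the capacity region of every unicast index coding problem is an affine section of a time-rate region of this channel. So is the closed entropy cone on any number of variables, restricted to the unit cube. The reductions use multicast messages and a number of deadlines that grows with the instance, but no side information or feedback. Consequently, exact membership in the time-rate region is undecidable, the region need not be a polytope, and linear codes do not always achieve it. Undecidability extends to the high-SNR limit of the six-receiver scalar Gaussian broadcast channel.
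\end{abstract}

\section{Introduction}
\label{sec:intro}

The degraded broadcast channel is one of the few multi-user channels whose capacity region is completely understood. When the receivers have no side information and all decode at the end of the block, superposition coding is optimal \cite{cover,bergmans,gallager}. This holds for arbitrary multicast demands, since a message decoded by one receiver can be decoded by every better receiver.

Langberg and Effros \cite{LE} proposed to let each demand have its own deadline. In their model, receiver $j$ must decode the $R_in$-bit message $m_i$ after $\sigma_{ij}n$ channel uses, and $\Rs$ denotes the set of rate vectors achievable under the time constraints $\uls=(\sigma_{ij})$. They gave an inner bound on $\Rs$, showed that it is loose already on a degraded broadcast channel, and asked for better results on general networks and on specific network components. The degraded broadcast channel is the natural component to start with. Its time-rate region is known for a single message \cite{shulman} and for two receivers with one private message each \cite{liuerkip}. One might expect the general answer to be superposition coding with a suitable schedule.

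In this work, we show that the general answer is as complicated as the set of all information inequalities. We consider the channel $\cW$ given by
\[
x=(x_1,\dots,x_6)\in\{0,1\}^6,\qquad y_j=(x_1,\dots,x_j),
\]
with no side information and no feedback. For any message set, its standard capacity region is given by six linear inequalities. Allowing any finite number of multicast messages and deadlines, we prove the following.
\begin{itemize}
\item For every unicast index coding problem, with any number $k$ of clients, there are demands and deadlines on $\cW$ and an affine map $\varphi$ such that $\ulR\in[0,1]^k$ is in the index coding capacity region if and only if $\varphi(\ulR)\in\Rs$ (Theorem~\ref{the:main}). The equivalence is exact and covers nonlinear codes.
\item The same is true of the closed entropy cone on any number of variables, restricted to the unit cube (Theorem~\ref{the:cone}). Hence no algorithm decides whether a given rational rate vector meets given deadlines on $\cW$. Moreover, for one fixed set of demands and deadlines, $\Rs$ is not a polytope and is not achieved by linear codes (Corollary~\ref{cor:hard}).
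\item The time-rate regions of $\cW$ are the high-SNR limits of those of a six-receiver scalar Gaussian broadcast channel. Membership in these limiting regions is therefore undecidable too (Theorem~\ref{the:gauss}).
\end{itemize}

The source of this complexity is that, at a given deadline, a receiver has seen a rectangle in the plane of bit levels and time. Rectangles are only partially ordered, so a good receiver with an early deadline and a poor receiver with a late one can behave as if they held different side information. The obstacle to exploiting this on a \emph{fixed} channel is that a receiver never forgets. It can impose conditions only along one nested chain of message sets, while an index coding problem has arbitrarily many unrelated conditions. We overcome this by giving each index coding client an independent, randomly permuted copy of the variables it uses, and tying the copies together with a key. Five chains then suffice to verify all clients.

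Section~\ref{sec:model} presents the model and some standard tools, and Section~\ref{sec:prior} discusses earlier work. The main reduction is proved in Section~\ref{sec:main}. Section~\ref{sec:hard} derives undecidability, Section~\ref{sec:gauss} treats the Gaussian channel, and Section~\ref{sec:conclude} concludes.

\section{Model}
\label{sec:model}

We write $[k]=\{1,\dots,k\}$ and take logarithms in base 2. For a tuple $v$ and an index set $A$, $v_A$ is the corresponding sub-tuple. For weights $w$, we write $w(A)=\sum_{e\in A}w_e$. Constants in $O(\cdot)$ depend only on the communication problem.

\subsection{The layered broadcast channel}

The channel $\cW_\ell$ has input $x\in\{0,1\}^\ell$, and receiver $j\in[\ell]$ observes $(x_1,\dots,x_j)$. We call $x_j$ the $j$th \emph{level} and write $\cW=\cW_6$. This is the deterministic model of the Gaussian broadcast channel from \cite{ADT}.

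A communication problem $\cN$ consists of a channel, messages $(m_i)$, and a binary demand matrix $S$, where $s_{ij}=1$ if receiver $j$ requires $m_i$. Every message is required by some receiver. The encoder holds all messages, and the receivers hold none and do not transmit.

\subsection{Time-rate region}

Let $\uls=(\sigma_{ij}:s_{ij}=1)$ be positive time constraints. In an $(\e,\uls,\ulR,n)$ code, the messages are independent uniform strings of $\lfloor R_in\rfloor$ bits, and the encoder maps them to an input sequence. With probability at least $1-\e$, each receiver $j$ recovers each required $m_i$ from its first $\lfloor\sigma_{ij}n\rfloor$ outputs.

\begin{definition}[\cite{LE}]
A vector $\ulR\ge0$ is in $\Rs(\cN)$ if, for all $\e,\delta>0$ and all large $n$, there is an $(\e,\uls+\delta,\ulR-\delta,n)$ code. Negative rates are read as zero.
\end{definition}

The standard capacity region is the case where all $\sigma_{ij}$ equal 1. For $\cW_\ell$, it consists of the vectors for which, for each $j$, the messages required by at least one receiver in $[j]$ have total rate at most $j$.

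The slack in the definition lets us begin a code for $\cW_\ell$ with a \emph{preamble} of $O(\delta)n$ bits on level 1. The preamble reaches every receiver and delays the rest of the code by $O(\delta)n$ channel uses.

\subsection{Index coding}

A (unicast) index coding problem $\cI$ \cite{bbjk} has messages $\mu_1,\dots,\mu_k$ and sets $N_i\subseteq[k]\setminus\{i\}$. Client $i$ holds $\mu_{N_i}$ and wants $\mu_i$. A vector $\ulR\ge0$ is in the capacity region $\cC(\cI)$ if, for all $\e,\delta>0$ and all large $n$, one broadcast of at most $(1+\delta)n$ bits serves all clients with error probability at most $\e$. Here the $\mu_i$ are independent uniform strings of $\lfloor R_in\rfloor$ bits. Note that $\cC(\cI)\subseteq[0,1]^k$.

\subsection{Entropy functions}

For a finite set $E$, let $\Gam_E$ be the closure of the set of functions $A\mapsto H(\mathbf v_A)$, where $(\mathbf v_e:e\in E)$ are random variables with finite alphabets. Members of $\Gam_E$ are called \emph{almost entropic}. They form a closed convex cone \cite{ZY}. A function remains almost entropic when we discard or group variables, condition on some of them, or adjoin an independent variable of any entropy.

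We write $h(A\mid P)=h(A\cup P)-h(P)$ and say that $P$ \emph{determines} $A$ if this is zero. Sets are \emph{independent} if the value of $h$ on their union is the sum of their values.

\begin{claim}
\label{cl:meet}
If the elements of $P\cup P'$ are independent and each of $P,P'$ determines $A$, then $P\cap P'$ determines $A$.
\end{claim}
\begin{IEEEproof}
Submodularity, applied to $A\cup P$ and $A\cup P'$, gives $h(A\cup(P\cap P'))\le h(P)+h(P')-h(P\cup P')=h(P\cap P')$.
\end{IEEEproof}

The next three claims are standard ways of turning entropy functions into codes; see \cite{chanyeung} for the first and \cite{alon} for the use of random shifts.

\begin{claim}
\label{cl:type}
Let $h\in\Gam_E$ and $\delta>0$. For all large $n$ there is a finite set $\cS$ of $E$-tuples whose projections $\cS_A$ satisfy
\[
\bigl|\log|\cS_A|-nh(A)\bigr|\le\delta n\qquad(A\subseteq E).
\]
Moreover, a finite group acts on each $\cS_e$, and the resulting coordinatewise action preserves $\cS$ and is transitive on it. In particular, for $A\subseteq A'$, every member of $\cS_A$ has exactly $|\cS_{A'}|/|\cS_A|$ extensions in $\cS_{A'}$.
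\end{claim}
\begin{IEEEproof}
Choose a distribution whose entropy function is within $\delta/2$ of $h$, and $n$-types converging to it. Let $\cS$ be the type class, viewed as a set of $E$-tuples of length-$n$ sequences, and let the group permute the $n$ positions. Each $\cS_A$ is the class of a marginal type, which gives its size.
\end{IEEEproof}

\begin{claim}
\label{cl:cover}
Given at most $2^{L'}$ subsets of $\{0,1\}^L$, each of density at least $\rho$, there is a set $\cZ$ of at most $\lceil(L+L'+1)/\rho\rceil$ strings such that $\Phi\oplus\cZ=\{0,1\}^L$ for each given subset $\Phi$.
\end{claim}
\begin{IEEEproof}
Draw that many strings independently and uniformly. By the union bound, the probability of failure is at most $2^{L+L'}\exp(-L-L'-1)<1$.
\end{IEEEproof}

\begin{claim}
\label{cl:index}
$\ulR\in\cC(\cI)$ if and only if there is an almost entropic $g$ on $\{\mu_1,\dots,\mu_k,c\}$ such that
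\begin{itemize}
\item the $\mu_i$ are independent, $g(\mu_i)=R_i$, and they determine $c$;
\item $g(c)\le1$, and $\{c\}\cup\mu_{N_i}$ determines $\mu_i$ for every $i$.
\end{itemize}
\end{claim}
\begin{IEEEproof}
Given codes with $\e,\delta\to0$ and $n\to\infty$, divide the entropy function of the messages and the broadcast by $n$. Any limit point has the stated properties, by Fano's inequality.

Conversely, take $\cS$ for $g$ from Claim~\ref{cl:type}. Write the members of $\cS_{\mu_i}$ as strings of $\lceil(R_i+\delta)n\rceil$ bits, and pad the messages to these lengths. The projection of $\cS$ to the message coordinates has density $2^{-O(\delta)n}$. By Claim~\ref{cl:cover}, every message tuple is the sum of the projection of some $v\in\cS$ and one of $2^{O(\delta)n}$ shifts. Broadcast the index of the shift, the index of $v_c$, and, for each $i$, the index of $v_{\mu_i}$ among the extensions of $(v_c,v_{\mu_{N_i}})$. This takes $(1+O(\delta))n$ bits, and every client decodes.
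\end{IEEEproof}

\section{Related work}
\label{sec:prior}

\subsection{Decoding deadlines}

Shulman and Feder \cite{shulman} determined the achievable decoding times for one common message on a broadcast channel. Liu and Erkip \cite{liuerkip} solved the two-receiver degraded case with one private message per receiver. Finite-blocklength bounds for broadcasting with unequal deadlines appear in \cite{nikbakht}. The general region was defined in \cite{LE}, whose inner bound divides time into phases and treats previously decoded sub-messages as side information. We also work with phases, but our converse applies to all codes.

\subsection{Reductions and undecidability}

Chan and Grant \cite{changrant} embedded the entropy cone in network coding capacity regions. Effros, El Rouayheb, and Langberg \cite{EEL} reduced network codes to index codes by masking each link with a new message. Maleki, Cadambe, and Jafar \cite{MCJ} used auxiliary messages to replace multicast demands by unicast ones. Section~\ref{sec:hard} combines these three ideas.

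Exact solvability of network coding problems is undecidable \cite{li,KY}. Yashfe \cite{yashfe} proved that membership in the closed entropy cone is undecidable, which is the result we use. Undecidability is also known for comparing the broadcast rate of unicast index coding with a threshold \cite[Theorem~9]{bag}, and Gaussian relay and interference networks can have noncomputable capacities \cite{wydaeghe}. In these results the standard capacity problem is itself hard, because of the topology, interference, or side information. Our contribution is that deadlines alone make the problem hard, on a fixed channel whose capacity problem without side information is elementary.

There are related phenomena in linear algebra. Every combinatorially admissible table of intersection dimensions is realized by three flags of subspaces, but this fails for four flags \cite{billey}. Staircase regions in the plane are used to encode hard matrix problems in \cite{BBK}. We do not use these two results.

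\section{Index coding inside the time-rate region}
\label{sec:main}

The reduction has two steps. We first define a family of constraints on an entropy function and show that deadlines on $\cW$ enforce exactly these constraints. We then express any index coding problem in this form.

\vspace{2mm}
\noindent{\bf $\bullet$ Chain systems:}
A \emph{chain system} consists of a finite set $E$, weights $w_e\ge0$ with $w(E)\le1$, a subset $B\subseteq E$, and, for each $j\in\{2,\dots,6\}$, a chain of sets with budgets,
\begin{gather*}
\emptyset=A_{j,0}\subseteq A_{j,1}\subseteq\dots\subseteq A_{j,q_j}\subseteq E,\\
0=r_{j,0}\le r_{j,1}\le\dots\le r_{j,q_j}\le1.
\end{gather*}
Write $d_{j,s}=r_{j,s}-r_{j,s-1}$ and $D_s=A_{6,s}\setminus A_{6,s-1}$. We require that chains 2 and 6 end at $E$ with budget $w(B)$, and that
\begin{equation}
\label{eq:valid}
r_{2,s}=w(A_{2,s}\cap B),\qquad d_{6,s}\le w(D_s).
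\end{equation}
A \emph{solution} of the system is a function $h\in\Gam_E$ such that
\begin{itemize}
\item[(S1)] $h(e)\le w_e$ for all $e$, and $h(B)=w(B)$;
\item[(S2)] $h(A_{j,s})\le r_{j,s}$ for all $j,s$, with equality for $j=6$.
\end{itemize}
By subadditivity, (S1) implies $h(B')=w(B')$ for all $B'\subseteq B$.

\vspace{2mm}
\noindent{\bf $\bullet$ The problem $\cN$:}
Given a chain system, divide time into $\Lambda=\sum_jq_j$ phases of $n$ channel uses. Assign consecutive phases to the steps of chain 6, then to those of chains 5, 4, 3, and 2. Let $\lambda_{j,s}$ be the phase of step $s$ of chain $j$, so that $\lambda_{6,s}=s$.

The \emph{cell} $(l,\lambda)$ consists of the $n$ bits on level $l$ in phase $\lambda$. We give each cell a \emph{load} in $[0,1]$:
\begin{align*}
a(j,\lambda_{j,s})&=d_{j,s}\qquad(j=3,4,5,6),\\
a(1,\lambda_{2,s})&=d_{2,s},\\
a(2,\lambda_{6,s})&=w(D_s)-d_{6,s}.
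\end{align*}
All other loads are zero. The messages and deadlines are as follows.
\begin{itemize}
\item Each $e\in E$ has a message $m_e$ of rate $w_e$. Receiver $j\ge2$ requires the messages of $A_{j,s}$ by time $\lambda_{j,s}$. Receiver 1 requires those of $A_{2,s}\cap B$ by time $\lambda_{2,s}$.
\item Each cell $(l,\lambda)$ has a \emph{filler} message of rate $1-a(l,\lambda)$, required by receivers $l,\dots,6$ by time $\lambda$.
\end{itemize}
When a demand is listed several times, its earliest deadline applies. This defines $\cN$, integer time constraints $\uls$, and a rate vector $\ulR^*$. Both $\cN$ and $\uls$ depend only on the sets in the system, and $\ulR^*$ is an affine function of the weights and budgets.

\begin{example}
The mechanism is already visible on $\cW_3$ with two messages $m,m'$ of rate 1. Receiver 3 requires $m$ by time 1 and $m'$ by time 2. By time 3, receiver 1 requires $m'$ and receiver 2 requires both. The following code meets all deadlines, where each dot is a filler of rate 1.
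\[
\begin{array}{c|ccc}
 &\text{phase 1}&\text{phase 2}&\text{phase 3}\\ \hline
\text{level 3}&m&\cdot&\cdot\\
\text{level 2}&\cdot&m\oplus m'&\cdot\\
\text{level 1}&\cdot&\cdot&m'
\end{array}
\]
Receivers 3 and 2 use the middle cell like index coding clients with different side information. In $\cN$, the two extreme roles are played by receivers 6 and 2. Receivers 3, 4, and 5 place further conditions on the coded part of level 2.
\end{example}

\begin{theorem}
\label{the:chain}
A chain system has a solution if and only if $\ulR^*\in\Rs(\cN)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\ulR^*\in\Rs(\cN)$. Take codes with $\e,\delta\to0$ and $n\to\infty$. Let $\bH$ be a limit point of the joint entropy function of all messages and cells, divided by $n$. Under $\bH$, the messages are independent with entropies equal to their rates, and each cell has entropy at most 1.

Let $Y(j,\lambda)$ be the rectangle of cells $[j]\times[\lambda]$. It determines every message that receiver $j$ requires by time $\lambda$. This follows from Fano's inequality, since the slack in the deadline contributes only $O(\delta)n$ further bits.

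For a set $Q$ of cells, let $a(Q)$ be its total load and $F(Q)$ its set of fillers. Let $F$ be the set of all fillers. If $Q$ is a union of rectangles, it determines $F(Q)$, whose entropy is $|Q|-a(Q)$. Hence
\begin{equation}
\label{eq:load}
\begin{split}
\bH(Q\mid F)&\le\bH(Q\mid F(Q))\\
&=\bH(Q)-|Q|+a(Q)\le a(Q).
\end{split}
\end{equation}

Call a pair $(Y,A)$ \emph{tight} if the rectangle $Y$ determines $m_A$ and $w(A)=a(Y)$. For such a pair,
\[
|Y|\ge\bH(Y)\ge\bH(m_A,F(Y))=|Y|.
\]
Thus the cells of $Y$ are independent with entropy 1, and $Y$ and $(m_A,F(Y))$ determine each other. By the choice of loads, the following pairs are tight:
\[
(Y(6,s),A_{6,s}),\qquad(Y(1,\Lambda),B),\qquad(Y(2,\Lambda),E).
\]

Let $U=Y(2,q_6)$ and $u=a(U)=w(E)-w(B)$. We show that
\begin{equation}
\label{eq:h}
h(A)=\bH(m_A\mid U,F)
\end{equation}
is a solution. It is almost entropic, and $h(e)\le w_e$. Since $U=Y(6,q_6)\cap Y(2,\Lambda)$, tightness and Claim~\ref{cl:meet} show that $(m_E,F(U))$ determines $U$.

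Let $(Y,A)$ be either $(Y(6,s),A_{6,s})$ with $0\le s\le q_6$, or $(Y(1,\Lambda),B)$, and put $Q=U\cup Y$. Then $(m_E,F(Q))$ determines $Q$ and is independent of the other fillers. So the first inequality in \eqref{eq:load} is an equality. Also, $Q$ lies in $Y(6,q_6)$ or in $Y(2,\Lambda)$, so $\bH(Q)=|Q|$ and the second is an equality too. Therefore
\[
\bH(U,m_A\mid F)=\bH(Q\mid F)=a(Q).
\]
The load $a(Q)$ equals $u+r_{6,s}$ in the first case and $u+w(B)$ in the second. Taking $s=0$ gives $\bH(U\mid F)=u$. Subtracting, we obtain $h(A_{6,s})=r_{6,s}$ and $h(B)=w(B)$.

Finally, let $2\le j\le5$ and $s\ge1$. The rectangle $Y(j,\lambda_{j,s})$ contains $U$ and determines $m_{A_{j,s}}$. Its load is $u+r_{j,s}$, because the loads of earlier chains, other than those in $U$, lie above level $j$. By \eqref{eq:load}, $h(A_{j,s})\le r_{j,s}$. This proves (S1) and (S2).

For the other direction, let $h$ be a solution and take $\cS$ for $h$ from Claim~\ref{cl:type}. Write the members of $\cS_e$ as strings of $\lceil(w_e+\delta)n\rceil$ bits, and pad $m_e$ to that length.

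Each member of $\cS_{A_{6,s-1}}$ has $2^{(d_{6,s}\pm2\delta)n}$ extensions to the coordinates $D_s$. These extensions have density at least $2^{-(a(2,s)+O(\delta))n}$ among all strings on $D_s$. Claim~\ref{cl:cover} gives a set $\cZ_s$ of at most $2^{(a(2,s)+O(\delta))n}$ shifts that works for all $2^{O(n)}$ extension sets. For $s=1,\dots,q_6$, the encoder picks $\zeta_s\in\cZ_s$ such that
\[
v_{D_s}=m_{D_s}\oplus\zeta_s
\]
extends the part of $v$ already chosen. The result is a tuple $v\in\cS$. The encoder uses the cells as follows.
\begin{itemize}
\item Cell $(2,s)$ carries the index of $\zeta_s$, and cell $(6,s)$ carries the index of $v_{D_s}$ among the possible extensions. Receiver 6 thus decodes $m_{D_s}$ in phase $s$. After phase $q_6$, receivers $2,\dots,6$ know $m_E\oplus v$.
\item For $j\in\{3,4,5\}$, concatenate over $s$ the indices of $v_{A_{j,s}}$ among the extensions of $v_{A_{j,s-1}}$. By (S2), the first $s$ indices take at most $(r_{j,s}+O(\delta))n$ bits. Cut the string into consecutive pieces of $(d_{j,s}+O(\delta))n$ bits so that the first $s$ pieces contain them, and put piece $s$ in cell $(j,\lambda_{j,s})$. Receiver $j$ learns $v_{A_{j,s}}$, and hence $m_{A_{j,s}}$, on time.
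\item Cell $(1,\lambda_{2,s})$ carries the messages of $B\cap(A_{2,s}\setminus A_{2,s-1})$ uncoded. This serves receiver 1 and gives receiver 2 the restriction of $v$ to $A_{2,s}\cap B$. By (S1), (S2), and \eqref{eq:valid}, we have $h(A_{2,s}\cap B)=h(A_{2,s})$. Thus $O(\delta)n$ more bits identify $v_{A_{2,s}}$, and we put them in the preamble.
\end{itemize}
Each cell also carries its filler. The contents of a cell then exceed $n$ bits by at most $O(\delta)n$, and we move the excess to the preamble. All demands are met without error, with a delay of $O(\delta)n$. As $\delta$ is arbitrary, $\ulR^*\in\Rs(\cN)$.
\end{IEEEproof}

\vspace{2mm}
\noindent{\bf $\bullet$ The chain system of an index coding problem:}
Fix $\cI$ and $\ulR\in[0,1]^k$. Let $\kappa=k^2+k$ and $\nu_i=1+R(N_i)$, so that $1\le\nu_i\le k$. The set $E$ consists of a \emph{key} $z$ of weight $\kappa$ and, for each client $i$,
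\begin{itemize}
\item its output $o_i$, of weight $R_i$;
\item its copy $c_i$ of the broadcast, of weight 2;
\item its copy $p_{i,i'}$ of message $i'$, of weight $R_{i'}$, for each $i'\in N_i$.
\end{itemize}
Let $B=\{z,o_1,\dots,o_k\}$. We group the elements by client and by message:
\begin{gather*}
V_i=\{c_i\}\cup\{p_{i,i'}:i'\in N_i\},\qquad G_i=V_i\cup\{o_i\},\\
T_i=\{o_i\}\cup\{p_{i',i}:i\in N_{i'}\}.
\end{gather*}
Subscripts such as ${\le}i$ denote unions of sets and sums of numbers. The five chains are the following.
\[
\begin{array}{c|l|l}
j&\text{sets}&\text{budgets}\\ \hline
2&\{z\}\cup T_{\le i}\quad(i=1,\dots,k)&\kappa+R_{\le i}\\
3&\{z\}\cup T_{\ge i}\quad(i=k,\dots,1)&\kappa+R_{\ge i}\\
4&\{z,c_1,\dots,c_k\}&\kappa+1\\
5&G_{\ge i}\quad(i=k,\dots,1)&\nu_{\ge i}\\
6&G_{<i}\cup V_i,\ G_{\le i}\quad(i=1,\dots,k)&\nu_{\le i},\ \nu_{\le i}
\end{array}
\]
To chains 2 and 6 we append $E$, with budget $w(B)=\kappa+R_{\le k}$.

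Condition \eqref{eq:valid} holds. In particular, $\nu_i\le w(V_i)$, and the last step of chain 6 adds $z$ with increment $\kappa+R_{\le k}-\nu_{\le k}\in[0,\kappa]$. Dividing all weights and budgets by $6k^2$ makes $w(E)$ and all budgets at most 1. Since $\Gam_E$ is a cone, we suppress this factor below.

Chains 5 and 6 force the variables of different clients to be independent. Chains 2, 3, and 4 force them to come from a single index code once the key is known. The next claim shows that these requirements are compatible, even for nonlinear codes.

\begin{claim}
\label{cl:key}
Let $g\in\Gam_D$, and let $D^i=\{e^i:e\in D\}$, $i\in[k]$, be disjoint copies of $D$. Then $g$ has an almost entropic extension to $D\cup D^1\cup\dots\cup D^k\cup\{z_0\}$ in which
\begin{itemize}
\item the sets $D^1,\dots,D^k$ are independent, and each has entropy function $g$;
\item $z_0$ is independent of $D$ and has entropy at most $k\,g(D)$;
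\item given $z_0$, each $e\in D$ and each of its copies $e^i$ determine each other.
\end{itemize}
\end{claim}
\begin{IEEEproof}
Take $\cS$ and its group from Claim~\ref{cl:type}, and let $\mathbf v$ be uniform on $\cS$. Each tuple $\gamma=(\gamma_1,\dots,\gamma_k)$ of group elements defines a law $P_\gamma$ on $\cS^k$, that of $(\gamma_1\mathbf v,\dots,\gamma_k\mathbf v)$. By transitivity, the average of all $P_\gamma$ is uniform on $\cS^k$. By Carath\'eodory's theorem, the uniform law is also a mixture of at most $|\cS|^k$ of them.

Draw $\gamma$ according to this mixture, independently of $\mathbf v$. Let $D$, $z_0$, and $D^i$ stand for $\mathbf v$, $\gamma$, and $\gamma_i\mathbf v$. The copies are independent and uniform on $\cS$, and $H(\gamma)\le k\log|\cS|$. The last property holds because the group acts bijectively on each coordinate. Divide all entropies by $n$ and take a limit point as $\delta\to0$.
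\end{IEEEproof}

\begin{theorem}
\label{the:five}
For $\ulR\in[0,1]^k$, the chain system above has a solution if and only if $\ulR\in\cC(\cI)$.
\end{theorem}

\begin{IEEEproof}
Let $h$ be a solution. By (S1), the elements of $B$ are independent with entropies equal to their weights. Chain 2 gives
\[
h(\{z\}\cup T_{\le i})\le\kappa+R_{\le i}=h(z,o_1,\dots,o_i),
\]
so $\{z,o_1,\dots,o_i\}$ determines $T_i$. In the same way, chain 3 shows that $\{z,o_i,\dots,o_k\}$ determines $T_i$. By Claim~\ref{cl:meet},
\begin{equation}
\label{eq:copies}
h(T_i\mid z,o_i)=0.
\end{equation}
Chains 6 and 5 give
\[
h(G_{\ge i}\mid G_{<i})=\nu_{\ge i}\ge h(G_{\ge i}),
\]
so $G_i$ is independent of $G_{<i}$. Chain 6 also gives $h(o_i\mid V_i\cup G_{<i})=0$. By independence we may drop $G_{<i}$, and thus
\begin{equation}
\label{eq:decode}
h(o_i\mid V_i)=0.
\end{equation}

Now put $g=h(\cdot\mid z)$, $\mu_i=o_i$, and $c=(c_1,\dots,c_k)$. Under $g$, the $\mu_i$ are independent with entropies $R_i$. They determine $c$, since $h(E)=h(B)$. Chain 4 gives $g(c)\le1$. By \eqref{eq:copies}, the set $\{c\}\cup\mu_{N_i}$ determines $V_i$, which by \eqref{eq:decode} determines $\mu_i$. Claim~\ref{cl:index} yields $\ulR\in\cC(\cI)$.

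Conversely, let $g$ be as in Claim~\ref{cl:index}, and apply Claim~\ref{cl:key} to $D=\{\mu_1,\dots,\mu_k,c\}$. The entropy of $z_0$ is at most $kR_{\le k}\le k^2$. Adjoin variables $\pi_0,\dots,\pi_k$, independent of each other and of everything else. For $i\in[k]$, give $\pi_i$ entropy
\[
\nu_i-g(c,\mu_{N_i})\in[0,1].
\]
Choose the entropy of $\pi_0$ so that $(z_0,\pi_0,\dots,\pi_k)$ has entropy $\kappa$. Define $h$ by
\begin{gather*}
z=(z_0,\pi_0,\dots,\pi_k),\qquad c_i=(c^i,\pi_i),\\
o_i=\mu_i^i,\qquad p_{i,i'}=\mu_{i'}^i.
\end{gather*}
Every element has entropy at most its weight.

The key $z$ is independent of $D$. Given $z$, each element of $T_i$ is equivalent to $\mu_i$, and each $c_i$ is equivalent to $c$. This gives $h(B)=h(E)=w(B)$ and the constraints of chains 2, 3, and 4. Without conditioning, the sets $G_i$ are independent and $h(V_i)=h(G_i)=\nu_i$. This gives the constraints of chains 5 and 6.
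\end{IEEEproof}

The sets in this chain system depend only on $\cI$, and its weights and budgets are affine in $\ulR$. Theorems~\ref{the:chain} and~\ref{the:five} therefore give our main result.

\begin{theorem}
\label{the:main}
From any unicast index coding problem $\cI$ with $k$ clients, one can compute a problem $\cN$ on $\cW$ without side information, integer time constraints $\uls$, and an injective affine map $\varphi$ with rational coefficients, such that for all $\ulR\in[0,1]^k$,
\[
\ulR\in\cC(\cI)\quad\Longleftrightarrow\quad\varphi(\ulR)\in\Rs(\cN).
\]
\end{theorem}

\begin{remark}
Apart from the preamble, the proof of Theorem~\ref{the:chain} uses only that receiver $j$ has seen the rectangle $[j]\times[\lambda]$ at time $\lambda$. Exchanging levels and phases shows that Theorem~\ref{the:main} also holds with all deadlines in $\{1,\dots,6\}$, if $\cW$ is replaced by $\cW_\Lambda$. Thus one may bound either the number of receivers or the number of deadlines by six.
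\end{remark}

\section{The time-rate region is undecidable}
\label{sec:hard}

We now pass from index coding to the entropy cone. The reduction adapts \cite{changrant,EEL,MCJ}. We give it in full because we need an exact statement for unicast demands and vanishing error.

Let $f$ map the subsets of $[t]$ to $[0,1]$, with $f(\emptyset)=0$. Below, $A$ ranges over the nonempty subsets of $[t]$. We define an index coding problem $\cI_t$ whose messages are a \emph{source} $\xi$, \emph{masks} $\theta_{i,A}$ for $i\in A\cup\{0\}$, and \emph{links} $\alpha_A$, $\beta_A$, and $\omega_0,\dots,\omega_t$. Let $\Theta$ be the set of all masks, and $\Theta_i$ the set of those with first index $i$.
\[
\begin{array}{l|c|l}
\text{message}&\text{size}&\text{its client holds}\\ \hline
\alpha_A&f(A)&\xi\\
\beta_A&1-f(A)&\xi\\
\omega_i&1&\xi,\ \Theta_i\\
\theta_{i,A}\ (i\in A)&1&\omega_i,\ \alpha_A,\ \Theta\setminus\{\theta_{i,A}\}\\
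\theta_{0,A}&1&\omega_0,\ \beta_A,\ \omega_A,\ \Theta\setminus\{\theta_{0,A}\}\\
\xi&1&\omega_0,\ \Theta
\end{array}
\]
The links have total size $\Delta=2^t+t$. Let $\ulR_f$ be the vector of sizes divided by $\Delta$. Apply Theorem~\ref{the:main} to $\cI_t$ to obtain $\cN_t$, $\uls$, and $\varphi$. The map $\psi(f)=\varphi(\ulR_f)$ is affine with rational coefficients.

\begin{theorem}
\label{the:cone}
For every $t$ and every $f$ as above, $f\in\Gam_{[t]}$ if and only if $\psi(f)\in\Rs(\cN_t)$.
\end{theorem}

\begin{IEEEproof}
It suffices to show that $f\in\Gam_{[t]}$ if and only if $\ulR_f\in\cC(\cI_t)$.

Suppose that $\ulR_f\in\cC(\cI_t)$. Take $g$ from Claim~\ref{cl:index} and let $g'=\Delta\,g(\cdot\mid c)$. Under $g'$, each message has entropy at most its size and is determined by what its client holds. The joint entropy of all messages is at least their total size minus $\Delta$, which is $1+|\Theta|$. Since $\{\xi\}\cup\Theta$ determines all links, its elements are independent with entropy 1.

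Fix $\theta=\theta_{i,A}$ and let $\Theta'=\Theta\setminus\{\theta\}$. Let $P=\{\alpha_A\}$ if $i\ne0$, and $P=\{\beta_A\}\cup\omega_A$ if $i=0$. In both cases $\{\xi\}\cup\Theta'$ determines $P$, so $g'(\theta\mid P,\Theta')=1$. Also $g'(\theta\mid\omega_i,P,\Theta')=0$. The chain rule gives
\[
g'(\omega_i\mid P,\Theta)=g'(\omega_i\mid P,\Theta')-1\le0.
\]
The cases $i\in A$ show that $g'(\omega_A\mid\Theta)\le g'(\alpha_A)\le f(A)$. The case $i=0$ shows that
\[
1=g'(\xi\mid\Theta)\le g'(\omega_0\mid\Theta)\le1-f(A)+g'(\omega_A\mid\Theta).
\]
Hence
\begin{equation}
\label{eq:f}
f(A)=g'(\omega_A\mid\Theta),
\end{equation}
and $f$ is almost entropic.

Conversely, let $f\in\Gam_{[t]}$. Adjoin an independent variable that raises the total entropy to 1. Apply Claim~\ref{cl:type} with $\lceil n/(1-\delta)\rceil$ in place of $n$. Then $|\cS|\ge2^n$, so we can map an $n$-bit source $\xi$ injectively to $v\in\cS$.

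We attach a value to each link. Let $\tilde\alpha_A$ be the index of $v_A$ in $\cS_A$, and $\tilde\beta_A$ the index of $v$ among the extensions of $v_A$. Writing $v_i$ as a binary index in $\cS_i$ and padding strings with zeros, let
\[
\tilde\omega_i=v_i\oplus\bigoplus_{\theta\in\Theta_i}\theta\quad(i\in[t]),\qquad
\tilde\omega_0=\xi\oplus\bigoplus_{\theta\in\Theta_0}\theta.
\]
For each link, broadcast the sum of its value and its message. This takes $(\Delta+O(\delta))n$ bits.

The client of a link computes that link's value and removes it. Any client holding a link's message learns the link's value. The client of $\theta_{i,A}$, $i\in A$, thus obtains $v_i$ from $\tilde\alpha_A$, and then its mask from $\tilde\omega_i$. The client of $\theta_{0,A}$ obtains $v_A$ from $\tilde\omega_A$, then $\xi$ from $\tilde\beta_A$, and then its mask from $\tilde\omega_0$. The client of $\xi$ decodes from $\tilde\omega_0$. Therefore $\ulR_f\in\cC(\cI_t)$.
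\end{IEEEproof}

Call a code \emph{linear} if its channel input bits are $\mathbb F_2$-linear functions of the message bits.

\begin{corollary}
\label{cor:hard}
On the channel $\cW$ without side information:
\begin{enumerate}
\item No algorithm decides, given a demand matrix, integer time constraints $\uls$, and a rational vector $\ulR$, whether $\ulR\in\Rs$.
\item The region $\Rs(\cN_4)$ is not a polytope.
\item Some point of $\Rs(\cN_4)$ is not achievable by linear codes.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By \cite[Theorem~1]{yashfe}, no algorithm decides, given $t$ and an integer-valued $f$, whether $f\in\Gam_{[t]}$. We may assume that $f\ge0$ and $f(\emptyset)=0$, and scale $f$ into $[0,1]$. Theorem~\ref{the:cone} now gives the first statement.

If $\Rs(\cN_4)$ were a polytope, so would be the intersection of $\Gam_{[4]}$ with the unit cube. The cone $\Gam_{[4]}$ would then be polyhedral, which it is not \cite{matus}.

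Finally, suppose that linear codes achieve $\psi(f)$. Trace \eqref{eq:f} back through the proof of Theorem~\ref{the:five} to \eqref{eq:h}. This expresses $f$ as a positive multiple of $\bH$, restricted to four messages and conditioned on a fixed set of messages and cells. For a linear code, such conditional entropies are dimensions of subspaces of a quotient space. Hence $f$ satisfies Ingleton's inequality. Some entropy functions of four variables violate that inequality \cite{hammer}.
\end{IEEEproof}

\section{The Gaussian broadcast channel}
\label{sec:gauss}

For an integer $b\ge2$, let $\cG_b$ be the real scalar channel
\[
y_j=2^{jb}x+\eta_j\qquad(j\in[6]),
\]
where the $\eta_j$ are independent standard Gaussian noises. Each codeword must have average power at most 1 up to the last deadline. Fix a demand matrix and time constraints $\uls$, and write $\Rs(\cG_b)$ and $\Rs(\cW)$ for the regions of the two channels.

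The high-SNR, or \emph{degrees-of-freedom}, region consists of all limits of vectors $\ulR^{(b)}/b$ with $\ulR^{(b)}\in\Rs(\cG_b)$, along sequences $b\to\infty$. We identify it by the binary-expansion argument of \cite{ADT}, keeping track of deadlines.

\begin{theorem}
\label{the:gauss}
For every demand matrix and all $\uls$, the degrees-of-freedom region equals $\Rs(\cW)$. In particular, membership in it is undecidable.
\end{theorem}

\begin{IEEEproof}
Let $\ulR\in\Rs(\cW)$. Consider Gaussian superposition coding in which layer $j$ has power $4^{-(j-1)b}-4^{-jb}$. The total power is below 1. At receiver $j$, layer $j$ has power $4^b-1$, while the later layers and the noise together have power at most 2. By successive decoding, layer $j$ can be delivered to receivers $j,\dots,6$ at any rate below $b-\frac12$.

Take a code for $\cW$ with parameter $(b-1)n$ and cut it into segments at its deadlines. In each segment, send the bits of level $j$ on layer $j$ at rate $b-1$. With random codebooks, the expected error probability vanishes uniformly over the transmitted strings, so their distribution does not matter. Hence $(b-1)\ulR\in\Rs(\cG_b)$ for all $b$.

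Conversely, suppose that $\ulR^{(b)}/b\to\ulR$. Given $\delta\in(0,1)$, choose $b\ge1/\delta$ with $\ulR^{(b)}/b$ within $\delta$ of $\ulR$. Choose an $(\e,\uls+\delta,\ulR^{(b)}-\delta,n)$ code for $\cG_b$ for which Fano's inequality bounds the equivocation of each demand by $n$.

Replace each input $x$ by $b$ uses of $\cW$. Level $j$ carries the binary digits $(j-1)b+1,\dots,jb$ of the fractional part of $x$. Together with $\lfloor x\rfloor$, the output of receiver $j$ determines $\bar y_j=\lfloor2^{jb}x\rfloor$. The integer parts have average absolute value at most 2, so their joint entropy is $O(n)$.

The difference $y_j-\bar y_j$ is the sum of $\eta_j$ and an independent variable in $[0,1)$, so its variance is at most 2. For the sequences over the first $\tau$ uses, the Gaussian maximum entropy bound gives
\[
I(\mathbf m_i;\mathbf y_j\mid\bar{\mathbf y}_j)\le I(\mathbf x;\mathbf y_j\mid\bar{\mathbf y}_j)\le\tau/2.
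\]
Thus, on $\cW$, each demanded $m_i$ has conditional entropy $O(n)=O(\delta)bn$ given the first $(\sigma_{ij}+\delta)bn$ outputs of receiver $j$.

Interleave $L$ independent copies of this code. For each demand, put a Slepian--Wolf bin index of $O(\delta)Lbn$ bits in the preamble \cite{EGK}. As $L\to\infty$, the error probability vanishes. The rates are at least $\ulR-O(\delta)$, and the decoding times are at most $\uls+O(\delta)$. Rounding to a multiple of $bn$ covers all large blocklengths, so $\ulR\in\Rs(\cW)$. The last assertion follows from Corollary~\ref{cor:hard}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclude}

We have shown that the time-rate regions of one six-receiver degraded broadcast channel, with no side information, encode every unicast index coding capacity region and the closed entropy cone on any number of variables. Exact membership in these regions is therefore undecidable, although the standard capacity region for the same demands is given by six linear inequalities.

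We do not know the smallest number of receivers for which this happens. Our results concern exact membership and do not rule out numerical approximation. For the Gaussian channel they concern the high-SNR limit, and the question at a fixed finite SNR is left open.

\end{document}
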